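# On compromise solutions and proper efficiency in ordered normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleimani-damaneh and Zamani proved that, for finitely many objectives, a feasible point nearest to a utopia point in a weighted $p$-norm is properly efficient. We allow any continuous norm that is strictly monotone on the ordering cone, and we replace the utopia point by any lower bound of the image set, for instance the ideal point. In every normed lattice with a strictly positive continuous functional, the resulting compromise points are exactly the Henig properly nondominated points. In separable normed spaces we characterize the closed convex pointed cones for which this equality always holds. Polyhedral, second-order and finite-dimensional semidefinite cones qualify, but the exponential cone does not. In a Banach lattice with a strictly positive functional, all compromise points satisfy a trade-off bound of Geoffrion type if and only if the lattice is atomic. For weighted $p$-norms on any $\sigma$-finite measure space we prove such a bound with the best constant.

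**Mathematics Subject Classification.** 90C29, 90C48, 46B42.

**Keywords.** Vector optimization, compromise solution, properly efficient solution, exposed face, Banach lattice.

## 1. Introduction and preliminaries

This paper concerns the problem

$$\min_{x\in X} f(x), \tag{VOP}$$

where $X$ is a nonempty set and $f$ maps $X$ into a real normed space $Z$. The space is ordered by a closed convex pointed cone $C\neq\{0\}$, so that $y\le z$ means $z-y\in C$. We put $Y:=f(X)$. Multiple objective programming is the case $Z=\mathbb R^m$, $C=\mathbb R^m_+$. Other choices cover matrix-valued objectives and problems with one criterion for each scenario or each instant of time.

For $a\in C$, let $[0,a]:=\{c: 0\le c\le a\}$. We write $C^*$ for the set of continuous linear functionals that are nonnegative on $C$, and $C^\#$ for those that are positive on $C\setminus\{0\}$. The latter are called *strictly positive*. An *exposed face* of $C$ is a set

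$$F_\eta:=\{c\in C:\eta(c)=0\},\qquad \eta\in C^*.$$

In particular $C=F_0$ is an exposed face, and $F_{\psi+\eta}=F_\psi\cap F_\eta$. When $Z$ is a normed lattice, $C$ is always its positive cone, and $z^+$, $z^-$ are the positive and negative parts of $z$.

A point $\bar y\in Y$ is *nondominated* if $(\bar y-C)\cap Y=\{\bar y\}$. We use two refinements of this notion, which agree in multiple objective programming. The first is Henig's definition, often called *global* Henig proper efficiency in infinite dimensions; see [8].

**Definition 1.1** [10]. A *dilation* of $C$ is an open convex set $K$, invariant under multiplication by positive scalars, with $C\setminus\{0\}\subseteq K$ and $0\notin K$. A point $\bar y\in Y$ is *properly nondominated* if $(\bar y-K)\cap Y=\emptyset$ for some dilation $K$. The set of such points is denoted by $Y_{PN}$, and their preimages are the *properly efficient solutions* of (VOP).

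The usual formulation is recovered by taking the convex pointed cone $K\cup\{0\}$. Separating $0$ from a dilation $K$ gives a functional that is positive on $K$. Hence $Y_{PN}$ can be nonempty only if $C^\#\ne\emptyset$.

The second refinement compares the gain $(\bar y-y)^+$ with the loss $(y-\bar y)^+$ incurred by a move from $\bar y$ to $y$.

**Definition 1.2.** Let $Z$ be a Banach lattice. A point $\bar y\in Y$ has *bounded trade-offs* if there are $\theta\in C^\#$ and $M>0$ such that

$$\theta\big((\bar y-y)^+\big)\le M\,\|(y-\bar y)^+\|\qquad\forall y\in Y. \tag{1.1}$$

It has *uniformly bounded trade-offs* if (1.1) holds with $\|(\bar y-y)^+\|$ on the left.

In $\mathbb R^m$ both conditions are equivalent to Geoffrion's proper efficiency [6]. In general they are the lattice forms of Henig efficiency with respect to a base and of super efficiency, as studied by Borwein and Zhuang [2].

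We shall use three standard tools.

**(T1)** Let $K$ be a dilation and $a\in C\setminus\{0\}$. The function

$$\rho_{K,a}(z):=\inf\{t\in\mathbb R: ta-z\in K\}$$

is finite, sublinear and Lipschitz. It satisfies $\rho_{K,a}(z+ta)=\rho_{K,a}(z)+t$ and $\{\rho_{K,a}<0\}=-K$; see [7].

**(T2)** If $Z$ is separable, every $a\in C$ lies in a smallest exposed face $G(a)$, and

$$-G(a)\subseteq \operatorname{cl}(C-\mathbb R_+a). \tag{1.2}$$

Indeed, let $(\eta_n)_{n\ge1}$ be weak\* dense in $\{\eta\in C^*:\|\eta\|\le1,\ \eta(a)=0\}$, and let $G(a)$ be the face exposed by $\sum 2^{-n}\eta_n$. Every $\eta\in C^*$ with $\eta(a)=0$ vanishes on $G(a)$. These functionals form the dual cone of $C-\mathbb R_+a$, so the bipolar theorem gives (1.2). In particular $G(0)=\{0\}$, and thus $C^\#\neq\emptyset$.

**(T3)** Let $Z$ be a normed lattice, $\phi\in C^*$ and $a\in C$. For $c\in C$ put

$$\phi_a(c):=\inf_{t>0}\phi\big((c-ta)^+\big)=\phi(c)-\sup_{t>0}\phi(c\wedge ta).$$

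This function is positively homogeneous. It is additive because

$$(c+c')\wedge ta\le c\wedge ta+c'\wedge ta\le(c+c')\wedge 2ta .$$

It therefore extends to an element of $C^*$ with $\phi_a\le\phi$ on $C$. Moreover $\phi_a(a)=0$, and $\phi_a(c)=\phi(c)$ whenever $c\wedge a=0$.

## 2. Compromise programming

A *reference point* is any $y^R\in Z$ with $Y\subseteq y^R+C$. In $\mathbb R^m$ it may be the ideal point $y^I$, whose components are the optimal values of the individual objectives. It may also be a utopia point, which is strictly smaller than $y^I$ in every component.

**Definition 2.1.** A continuous norm $q$ on $Z$ is *admissible* if $q(y)<q(z)$ whenever $0\le y\le z$ and $y\ne z$. A *compromise point* is a minimizer of $q(y-y^R)$ over $y\in Y$ for some admissible norm $q$. The set of compromise points is denoted by $\mathcal A(Y)$.

The monotonicity requirement cannot be weakened. If it fails for a pair $y\le z$, then $z$ is a dominated point of $\{y,z\}$ nearest to the origin. The weighted $p$-norms

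$$\Big(\sum_{i=1}^m|\lambda_iy_i|^p\Big)^{1/p},\qquad \lambda_i>0,\quad 1\le p<\infty,$$

are admissible on $\mathbb R^m$. Let $A(Y)\subseteq\mathcal A(Y)$ be the set of compromise points obtained from these norms. The next result goes back to Gearhart [5]. Soleimani-damaneh and Zamani freed it from a closedness assumption.

**Theorem A** [16]. *If $Z=\mathbb R^m$, $C=\mathbb R^m_+$ and $y^R$ is a utopia point, then $A(Y)\subseteq Y_{PN}$.*

The same authors later extended Theorem A to functions on $\mathbb R^m$ whose subgradients are bounded below by a positive vector [19]. Weidner [17] obtains properly efficient points from convex functionals that are strictly monotone on all of $\mathbb R^m$. A $p$-norm with $p>1$ centred at the ideal point has neither property, since some of its partial derivatives vanish on the boundary of the orthant. Further results on $p$-norms in $\mathbb R^m$ are given in [14, 15].

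For ordered normed spaces, the closest result we know is Jahn's [11, Chap. 5]. It allows strictly monotone norms, but assumes that $Y-y^R$ lies in the algebraic interior of $C$. Its conclusion is Borwein's proper efficiency [1], which is weaker than Henig's. The papers [4, 9, 20] describe Henig points through specially constructed norms or sublinear functions. The difficulties of Geoffrion's definition for infinitely many criteria are discussed in [3, 18].

Our question is when *every* admissible norm yields properly nondominated points, without any interiority or compactness assumption. The answer involves only the position of $\bar y-y^R$ in the cone.

**Definition 2.2.** A point $a\in C$ is *regular* if it lies in an exposed face $G$ with the following property: every exposed face $F\ne\{0\}$ of $C$ with $F\subseteq G$ contains a nonzero element of $[0,a]$.

For example, suppose that the face $\bigcup_{t>0}[0,ta]$ generated by $a$ is exposed. Taking it as $G$ shows that $a$ is regular. This applies to every interior point of $C$. It also applies to every point of a cone all of whose faces are exposed, such as a polyhedral cone, a second-order cone, or the cone of positive semidefinite $n\times n$ matrices. Points that are not regular are exhibited in Remark 3.4.

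## 3. Main results

The first theorem turns the inclusion of Theorem A into an equality and, in separable spaces, determines its exact range of validity.

**Theorem 3.1.** *Let $Z$ be a normed space ordered by a closed convex pointed cone $C\neq\{0\}$, and let $y^R\in Z$.*

1. *$Y_{PN}\subseteq\mathcal A(Y)$ for every $Y\subseteq y^R+C$.*
2. *If $Y\subseteq y^R+C$, $\bar y\in\mathcal A(Y)$ and $\bar y-y^R$ is regular, then $\bar y\in Y_{PN}$.*
3. *If $Z$ is separable and $a\in C$ is not regular, there is a closed convex set $Y\subseteq y^R+C$ with $y^R+a\in\mathcal A(Y)\setminus Y_{PN}$.*

*Thus, for separable $Z$, the equality $\mathcal A(Y)=Y_{PN}$ holds for all $Y\subseteq y^R+C$ if and only if every point of $C$ is regular.*

Part 1 adapts the familiar constructions of [7, 11, 20]. The new content lies in parts 2 and 3.

*Proof.* By translation we may take $y^R=0$.

*Part 1.* Let $\bar y\in Y_{PN}$, let $K$ be a corresponding dilation, and choose $\theta\in C^\#$. The set $\{z:\operatorname{dist}(z,C)<\theta(z)\}$ is also a dilation. After intersecting, we may assume that it contains $K$. Then $\pm z\in\operatorname{cl}K$ forces $\theta(z)=0$ and $\pm z\in C$, hence $z=0$.

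Put $a:=\bar y$ if $\bar y\ne0$, and otherwise take any $a\in C\setminus\{0\}$. With $\rho:=\rho_{K,a}$ from (T1), define

$$q(z):=\max\{\rho(z),\rho(-z)\}.$$

This is a continuous seminorm. It is a norm because $q(z)=0$ implies $\pm z\in\operatorname{cl}K$. For $z\in Z$ and $c\in C\setminus\{0\}$,

$$\rho(z-c)\le\rho(z)+\rho(-c)<\rho(z).$$

Hence $q=\rho$ on $C$, and $q$ is admissible. If $\bar y=0$, then $\bar y$ obviously minimizes $q$. Otherwise, every $y\in Y$ satisfies $y-\bar y\notin-K$, and so

$$q(y)=1+\rho(y-\bar y)\ge1=q(\bar y).$$

*Part 2.* Let $a:=\bar y$ minimize the admissible norm $q$ over $Y$, and let $G=F_\eta$ be as in Definition 2.2. If $a=0$, that definition forces $G=\{0\}$. Then $K:=\{\eta>0\}$ is a dilation and $-K$ misses $Y$. Assume from now on that $a\ne0$, and set

$$S:=\{\psi\in C^*:\ \psi\le q\text{ on }Z,\ \psi(a)=q(a)\}.$$

For $\psi\in S$ and $0\ne c\in[0,a]$ we have $\psi(c)\ge q(a)-q(a-c)>0$. Thus the exposed face $F_{\psi+\eta}\subseteq G$ contains no nonzero element of $[0,a]$. By regularity it is $\{0\}$. We have shown that

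$$\eta\in C^*,\qquad\eta(a)=0,\qquad \psi+\eta\in C^\#\quad\forall\psi\in S. \tag{3.1}$$

Next we replace $q$ by a function that decreases strictly from $a$ in every direction of $-C\setminus\{0\}$, including the directions that leave $C$ at once. Put

$$\tilde q(z):=\inf_{c\in C}q(z+c),\qquad g:=\tilde q+\eta .$$

The function $\tilde q$ is sublinear and nondecreasing on $Z$. It is continuous because $0\le\tilde q\le q$, and it equals $q$ on $C$. Since $\eta\ge0$ on $Y$ and $\eta(a)=0$,

$$g(y)\ge g(a)\qquad\forall y\in Y. \tag{3.2}$$

The subdifferential $\partial\tilde q(a)$ is nonempty. Each of its elements $\psi$ satisfies $\psi\le\tilde q\le q$ and $\psi(a)=q(a)$, as well as $\psi(-c)\le\tilde q(-c)=0$ for $c\in C$. Hence $\partial\tilde q(a)\subseteq S$.

Let $c\in C\setminus\{0\}$. The directional derivative of a continuous convex function is attained by a subgradient. So (3.1) gives $g'(a;-c)=-(\psi+\eta)(c)<0$ for some $\psi\in S$. As $g$ is nondecreasing, it follows that

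$$g(a-tc)<g(a)\qquad\forall t>0,\quad\forall c\in C\setminus\{0\}. \tag{3.3}$$

Fix $\theta\in C^\#$, which exists by (3.1), and define

$$D:=\{d\in Z:\ g(a-d)<g(a),\ \ \theta(d)>\theta(a)\},\qquad K:=\bigcup_{t>0}tD .$$

The set $D$ is open and convex, and hence so is $K$. Since $\theta>0$ on $K$, we have $0\notin K$. By (3.3), all large multiples of any $c\in C\setminus\{0\}$ lie in $D$. Therefore $K$ is a dilation.

Suppose that $y=a-td\in Y$ with $t>0$ and $d\in D$. If $t\le1$, then

$$g(y)\le(1-t)g(a)+t\,g(a-d)<g(a),$$

contrary to (3.2). If $t>1$, then $\theta(y)=\theta(a)-t\theta(d)<0$, contrary to $Y\subseteq C$. Hence $(a-K)\cap Y=\emptyset$.

*Part 3.* Since $a$ is not regular, there is $\psi\in C^*$ with

$$\{0\}\ne F_\psi\subseteq G(a),\qquad F_\psi\cap[0,a]=\{0\}. \tag{3.4}$$

Here $a\ne0$, because $G(0)=\{0\}$. So $\psi(a)>0$, and we normalize $\psi(a)=1$. Let $Pz:=z-\psi(z)a$.

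We first construct an admissible norm $q$ with $\psi\le q$ and $q(a)=1$. Take a weak\* dense sequence $(\ell_n)_{n\ge1}$ in $\{\ell\in C^*:\|\ell\|\le1\}$, and put

$$\omega(z):=\sum_{n\ge1}2^{-n}\max\{\ell_n(z),0\},\qquad r(z):=\psi(z)+\frac{\omega(Pz)}{2\|a\|}.$$

The function $\omega$ is sublinear and nondecreasing, satisfies $0\le\omega\le\|\cdot\|$, and vanishes exactly on $-C$. Thus $r$ is sublinear and continuous. For $z\in Z$ and $d\in C$ we have $Pz\le P(z+d)+\psi(d)a$. This gives $\omega(Pz)\le\omega(P(z+d))+\psi(d)\|a\|$, and therefore

$$r(z+d)\ge r(z)+\tfrac12\psi(d). \tag{3.5}$$

We claim that $r(y+d)>r(y)$ for $y\in C$ and $d\in C\setminus\{0\}$. By (3.5) we may assume $d\in F_\psi$, so that $P(y+d)=Py+d$. If $Py+d\in-C$, then

$$d\le y+d\le\psi(y)a\le(1+\psi(y))a,$$

which contradicts (3.4). Hence some $\ell\in C^*$ satisfies $\ell(Py+d)>0$. Since $d\notin-C$, some element of $C^*$ is positive at $d$. Adding a small multiple of it to $\ell$, we obtain $\ell(d)>0$ as well. By scaling and density, some $\ell_n$ satisfies both strict inequalities. The $n$th term of $\omega$ then increases strictly from $Py$ to $Py+d$, and no term decreases. This proves the claim.

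Now set $q(z):=\max\{r(z),r(-z)\}$. This is a continuous seminorm with $q\ge|\psi|$. If $q(z)=0$, then $\psi(z)=0$ and $\omega(\pm z)=0$, so $z=0$. By (3.5), $q=r$ on $C$. Thus $q$ is an admissible norm, and $q(a)=1$.

Consider the closed convex set

$$Y:=\{y\in C:\psi(y)=1\}.$$

Since $q\ge\psi$, the point $a$ minimizes $q$ over $Y$. Choose $c\in F_\psi\setminus\{0\}$. We have $Pc=c$ and $Pa=0$, so applying $P$ to (1.2) yields $-c\in\operatorname{cl}P(C)$. For $z\in C$ and $t:=1+\psi(z)$, the point $y:=(z+a)/t$ belongs to $Y$ and $Pz=t(y-a)$. Consequently

$$-c\in\operatorname{cl}\bigcup_{t>0}t(Y-a). \tag{3.6}$$

For any dilation $K$, the set $-K$ is an open neighbourhood of $-c$ that is invariant under positive scaling. By (3.6) it meets $Y-a$. Hence $a\notin Y_{PN}$. $\square$

**Corollary 3.2.** *Let $Y\subseteq y^R+C$. Then $\mathcal A(Y)=Y_{PN}$ in each of the following cases:*

1. *$Z$ is a normed lattice and $C^\#\ne\emptyset$;*
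2. *every face of $C$ is exposed;*
3. *$Y\subseteq y^R+\operatorname{int}C$.*

*Proof.* Cases 2 and 3 follow from Theorem 3.1 and the observation after Definition 2.2. In case 1, let $a\in C$ and $\phi\in C^\#$. Let $G$ be the face exposed by the functional $\phi_a$ of (T3), so that $a\in G$. Suppose that $F\subseteq G$ is an exposed face and $0\ne c\in F$. Since $\phi_a(c)=0<\phi(c)$, we have $c\wedge a\ne0$. This element lies in $F\cap[0,a]$. So every $a\in C$ is regular. $\square$

Case 1 includes all separable normed lattices and all spaces $L^p(\nu)$ with $\nu$ $\sigma$-finite and $1\le p\le\infty$. For $Z=\mathbb R^m$ it contains Theorem A, now with an arbitrary admissible norm and with the ideal point permitted.

**Remark 3.3.** The proof also settles the question for each individual norm. Let $Z$ be separable, $q$ admissible and $a\in C\setminus\{0\}$. Then $a$ is properly nondominated in every $Y\subseteq C$ over which it minimizes $q$ if and only if some $\eta$ satisfies (3.1).

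Sufficiency is the argument of part 2. For necessity, let $\eta$ expose $G(a)$. If (3.1) fails, some $\psi\in S$ vanishes at a nonzero $c\in G(a)$. After dividing $q$ and $\psi$ by $q(a)$, the last paragraph of part 3 applies.

For instance, let $Z$ be a separable Hilbert space whose own norm is admissible, and let $q$ be that norm. Then $\langle c,c'\rangle\ge0$ for $c,c'\in C$, and $S=\{a/\|a\|\}$. If $c\in G(a)$ and $\langle a,c\rangle=0$, then $\langle c,\cdot\rangle\in C^*$ vanishes at $a$ and hence on $G(a)$, so $c=0$. Thus (3.1) holds for this norm even at points that are not regular.

**Remark 3.4.** Points that are not regular occur in common cones.

(a) Consider the exponential cone, whose faces are described in [12]:

$$C=\{z\in\mathbb R^3: z_2>0,\ z_3\ge z_2e^{z_1/z_2}\}\cup\{z\in\mathbb R^3: z_2=0,\ z_1\le0\le z_3\}.$$

Let $a=(0,0,1)$ and $c=(-1,0,0)$. The functional $z\mapsto z_3$ exposes the ray $\mathbb R_+c$, and $a-tc\notin C$ for $t>0$. If $\eta\in C^*$ and $\eta(a)=0$, then

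$$0\le\eta(1,s,se^{1/s})=\eta(1,s,0)\qquad\forall s>0.$$

Letting $s\downarrow0$ gives $\eta(c)=0$. So every exposed face containing $a$ contains $\mathbb R_+c$, and $a$ is not regular.

(b) Let $C$ be the cone of positive semidefinite operators in the space of self-adjoint Hilbert–Schmidt operators on real $\ell^2$. Let $a=\operatorname{diag}(4^{-n})_{n\ge1}$. As $a$ is injective, the only exposed face containing it is $C$. For $v=(2^{-n})_{n\ge1}$, the ray through $v\otimes v$ is exposed by any element of $C$ with kernel $\mathbb Rv$. Testing the inequality $t\,v\otimes v\le a$ on $(2,4,\dots,2^k,0,\dots)$ gives $tk^2\le k$ for all $k$, so $t\le0$. Hence $a$ is not regular.

The counterexample $Y$ from part 3 remains one when it is replaced by $(a+Y)/2\subseteq a/2+C$. So even a positive definite gap between the reference point and a lower bound of the image set does not restore the conclusion.

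Theorem A is proved twice in [16], once for Henig's definition and once for Geoffrion's. By Corollary 3.2, the first version extends to all Banach lattices with $C^\#\ne\emptyset$. We now determine how far the second extends.

An element $e\in C\setminus\{0\}$ of a Banach lattice is an *atom* if $[0,e]\subseteq\mathbb Re$. The lattice is *atomic* if every nonzero $c\in C$ dominates an atom. The spaces $\mathbb R^m$, $c_0$ and $\ell^p$ are atomic, whereas $L^p[0,1]$ and the space of continuous functions on $[0,1]$ are not. We use the following facts from [13].

- Two atoms are either proportional or disjoint.
- Each atom $e$ spans a projection band, with band projection $z\mapsto e^*(z)e$ and $e^*\in C^*$. For finitely many disjoint atoms $e_i$ and $c\in C$, one has $\sum_i e_i^*(c)e_i\le c$.
- (Kakutani) For $u\in C\setminus\{0\}$, the ideal $\{z:|z|\le tu\text{ for some }t>0\}$ is lattice isomorphic to the space of continuous functions on a compact Hausdorff space, with $u$ corresponding to the constant $1$.

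**Theorem 3.5.** *Let $Z$ be a Banach lattice with $C^\#\neq\emptyset$.*

1. *If $Z$ is atomic and $Y\subseteq y^R+C$, then $\mathcal A(Y)$ is exactly the set of points of $Y$ with bounded trade-offs.*
2. *If $Z$ is not atomic, there are a compact set $Y\subseteq C$ and a point of $Y$ that is a compromise point for every choice of reference point but does not have bounded trade-offs.*
3. *All compromise points of all sets $Y\subseteq y^R+C$ have uniformly bounded trade-offs if and only if $\dim Z<\infty$.*

*Proof. Part 1.* If (1.1) holds, then $K:=\{d:\theta(d)>M\|d^-\|\}$ is a dilation with $(\bar y-K)\cap Y=\emptyset$. So $\bar y\in Y_{PN}=\mathcal A(Y)$.

Conversely, let $\bar y\in\mathcal A(Y)=Y_{PN}$, with dilation $K$. Fix $a\in C\setminus\{0\}$ and put $\sigma(z):=-\rho_{K,a}(-z)$. By (T1), $\sigma$ is superlinear, has a Lipschitz constant $M>0$, and $K=\{\sigma>0\}$. Let $(e_i)_{i\in I}$ be the family of all atoms of norm one. For $c\in C$ and finite $J\subseteq I$, the element $c-\sum_{i\in J}e_i^*(c)e_i$ lies in $C$. Superlinearity therefore gives $\sum_{i\in J}e_i^*(c)\sigma(e_i)\le\sigma(c)$. Hence

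$$\theta(c):=\sum_{i\in I}e_i^*(c)\,\sigma(e_i)\le\sigma(c)\le M\|c\|\qquad(c\in C)$$

defines an element of $C^*$. It is strictly positive because $Z$ is atomic. For $y\in Y$ and $d:=\bar y-y$ we have $d\notin K$, and so

$$\theta(d^+)\le\sigma(d^+)\le\sigma(d)+M\|d^-\|\le M\|d^-\|.$$

This is (1.1).

*Part 2.* Choose $u\in C\setminus\{0\}$ dominating no atom, and $\phi\in C^\#$ with $\phi(u)=1$. Identify the ideal generated by $u$ with the continuous functions on a compact Hausdorff space $\Omega$. On this ideal, $\phi$ is given by a regular Borel probability measure $\mu$, which may have point masses.

Fix $n\ge1$. By outer regularity, each $x\in\Omega$ has an open neighbourhood $U$ with $\mu(U\setminus\{x\})\le1/n$. Choose finitely many such pairs $(x_{nj},U_{nj})$, $1\le j\le k_n$, with the sets $U_{nj}$ covering $\Omega$. Let $(v_{nj})_j$ be a subordinate partition of unity. Thus

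$$v_{nj}\in[0,u],\qquad v_{nj}=0\text{ outside }U_{nj},\qquad\sum_{j=1}^{k_n}v_{nj}=u .$$

Using (T3), define

$$\varepsilon_n:=\frac1{nk_n},\qquad\psi_{nj}:=\phi_{v_{nj}}+\varepsilon_n\phi,\qquad\sigma(z):=\inf_{n,j}\psi_{nj}(z).$$

Since $\|\psi_{nj}\|\le2\|\phi\|$, the function $\sigma$ is finite, superlinear and Lipschitz.

We claim that $\sigma(c)>0$ for $c\in C\setminus\{0\}$. If $c\wedge u=0$, then (T3) gives $\psi_{nj}(c)\ge\phi(c)$ for all $n,j$. Otherwise $c\wedge u$ is nonzero and is not an atom, so it is positive at two different points of $\Omega$. By Urysohn's lemma there are disjoint nonzero $c_1,c_2\in[0,c\wedge u]$. For each pair $(n,j)$, one of them, say $c_i$, vanishes at $x_{nj}$. By dominated convergence and $0\le c_i\le1$,

$$\phi_{v_{nj}}(c)\ge\phi_{v_{nj}}(c_i)=\int_{\{v_{nj}=0\}}c_i\,d\mu\ge\phi(c_i)-\frac1n .$$

With $\beta:=\min\{\phi(c_1),\phi(c_2)\}>0$, we obtain

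$$\psi_{nj}(c)\ge\max\{\beta-1/n,\ \varepsilon_n\phi(c)\}.$$

The right-hand side has a positive infimum over $n$, which proves the claim. Hence $K:=\{\sigma>0\}$ is a dilation.

Put $\delta_n:=\varepsilon_n/\sigma(u)$ and $d_{nj}:=v_{nj}-\delta_nu$. Then

$$\sigma(d_{nj})\le\psi_{nj}(d_{nj})\le\varepsilon_n\phi(v_{nj})-\delta_n\sigma(u)\le0,$$

so $d_{nj}\notin K$. The set

$$Y:=\{u\}\cup\{u-d_{nj}/n:\ n\ge1,\ 1\le j\le k_n\}$$

lies in $C$. It is compact, since it consists of a sequence and its limit $u$. Moreover $(u-K)\cap Y=\emptyset$. By Theorem 3.1, $u$ is a compromise point for every reference point.

Suppose that (1.1) holds at $\bar y=u$. Since $d_{nj}^-\le\delta_nu$, homogeneity gives

$$\theta(v_{nj})-\delta_n\theta(u)\le\theta(d_{nj}^+)\le M\delta_n\|u\|.$$

Summing over $j$, we find

$$\theta(u)\le k_n\delta_n\big(\theta(u)+M\|u\|\big)=\frac{\theta(u)+M\|u\|}{n\,\sigma(u)}\qquad\forall n\geq 1.$$

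Hence $\theta(u)\le0$, which contradicts $\theta\in C^\#$.

*Part 3.* Take $y^R=0$. A finite-dimensional Banach lattice is atomic, and on its positive cone each $\theta\in C^\#$ dominates a positive multiple of the norm. So part 1 gives uniform bounds.

Conversely, uniformly bounded trade-offs are bounded trade-offs. By part 2, it remains to give a counterexample when $Z$ is atomic and infinite-dimensional. Such a lattice has infinitely many disjoint atoms $e_0,e_1,\dots$ of norm one. Indeed, if there were only finitely many, subtracting from any $c\in C$ its projections onto them would leave an element of $C$ dominating no atom, so they would span $Z$.

Take $\phi\in C^\#$. Since $\sum_{n\ge1}\phi(e_n)e_n^*(c)\le\phi(c)$ on $C$, the formula

$$\theta(c):=\phi(c)-\sum_{n\ge1}\Big(1-\frac1n\Big)\phi(e_n)e_n^*(c)$$

defines an element of $C^\#$ with $\theta(e_n)=\phi(e_n)/n\to0$. The norm $z\mapsto\theta(|z|)$ is admissible. It is constant on the set $Y\subseteq C$ consisting of

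$$\bar y:=\sum_{n\ge1}2^{-n}e_n\qquad\text{and}\qquad y^n:=\bar y-2^{-n}\Big(e_n-\frac{\theta(e_n)}{\theta(e_0)}e_0\Big),\quad n\ge1 .$$

Thus $\bar y\in\mathcal A(Y)$, while

$$\frac{\|(\bar y-y^n)^+\|}{\|(y^n-\bar y)^+\|}=\frac{\theta(e_0)}{\theta(e_n)}\to\infty. \qquad\square$$

The failure in part 2 never occurs for the weighted $p$-norms themselves. We finish with a quantitative form of Theorem A for any number of criteria. The weights are absorbed into a measure $\nu$; the setting of [16] corresponds to $\nu(\{i\})=\lambda_i^p$ on $\{1,\dots,m\}$.

**Theorem 3.6.** *Let $\nu$ be $\sigma$-finite, $1\le p<\infty$, $Z=L^p(\nu)$ and $Y\subseteq y^R+C$. If $\bar y\ne y^R$ minimizes $\|y-y^R\|_p$ over $Y$, then*

$$\int\left(\frac{\bar y-y^R}{\|\bar y-y^R\|_p}\right)^{p-1}(\bar y-y)^+\,d\nu\ \le\ p\,\|(y-\bar y)^+\|_p\qquad\forall y\in Y. \tag{3.7}$$

*In particular, $\bar y$ has bounded trade-offs. No constant smaller than $p$ is valid for all weights, even with two criteria.*

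*Proof.* By translation and scaling, assume $y^R=0$ and $\|\bar y\|_p=1$. Fix $y\in Y$ and denote the left-hand side of (3.7) by $\gamma$. Pointwise,

$$(y\wedge\bar y)^p\le\bar y^{\,p-1}(y\wedge\bar y)=\bar y^{\,p}-\bar y^{\,p-1}(\bar y-y)^+ ,$$

so $\|y\wedge\bar y\|_p^p\le1-\gamma$. Since $y=y\wedge\bar y+(y-\bar y)^+$,

$$1\le\|y\|_p\le(1-\gamma)^{1/p}+\|(y-\bar y)^+\|_p\le1-\frac\gamma p+\|(y-\bar y)^+\|_p .$$

This proves (3.7).

The gain $(\bar y-y)^+$ vanishes on $\{\bar y=0\}$. On that set we may therefore replace the density $\bar y^{\,p-1}$ by an everywhere positive function from the dual space, which exists by $\sigma$-finiteness. The resulting functional is strictly positive and satisfies (1.1).

For sharpness, take two criteria with masses $s$ and $1-s$, where $0<s<1$. Let $Y$ consist of $\bar y=(1,1)$ and $y=(0,(1-s)^{-1/p})$. Both points have norm one, and

$$\frac{\gamma}{\|(y-\bar y)^+\|_p}=\frac{s}{1-(1-s)^{1/p}}\longrightarrow p\qquad(s\downarrow0).\qquad\square$$

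For $p>1$, the trade-off constant obtained in [16] tends to infinity as the utopia point approaches the ideal point. Inequality (3.7) does not involve the gap between these points and remains valid when they coincide.

## 4. Conclusion

In a normed lattice with a strictly positive functional, the points nearest to a lower bound of the image set in admissible norms are exactly the Henig properly nondominated points. For a general cone in a separable space, this equality holds for all image sets precisely when every point of the cone is regular. Regularity is sufficient in nonseparable spaces too, but we have not proved its necessity there.

Geoffrion's form of Theorem A has a narrower range. Among Banach lattices with a strictly positive functional, it holds for all admissible norms exactly in the atomic ones, and with a uniform bound exactly in finite dimensions. Weighted $p$-norms satisfy the sharp bound (3.7) on every $\sigma$-finite measure space.
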